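# Zeroth-Order Minimax Optimization under Strong Growth: The Curvature of the Constraint Set Governs the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic function values are needed to find an $\epsilon$-stationary point of a nonconvex-strongly-concave minimax problem under the Strong Growth Condition (SGC). Wang, Balasubramanian, Ma and Razaviyayn state that SGC restores the deterministic rate $O(d\epsilon^{-2})$ whenever the maximization runs over a bounded convex set. We show that no algorithm has this guarantee. In high dimension, the optimal complexity is $\Theta(d\epsilon^{-4})$ on the Euclidean ball and $\Theta(d^{p-1}\epsilon^{-2p})$ on the $\ell_p$ ball, $2\le p<\infty$. For small $\epsilon$, these bounds are tight up to factors depending only on $p$, and the condition number does not enter. In any dimension, the complexity is finite at every accuracy if and only if the set is strictly convex. In particular, no finite bound exists for a simplex or a box. The lower bounds hold for all randomized algorithms, with unrestricted queries and unlimited reuse of samples.

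## 1 Introduction

Zeroth-order methods optimize a function from its values alone. In minimax models such as black-box attacks and distributionally robust learning, the maximizing player is confined to a norm ball or a simplex, and this constraint is often active. We consider

$$\min_{x\in\mathbb R^{d_1}}\Big\{g(x):=\max_{y\in\mathcal Y}f(x,y)\Big\},\qquad f(x,y)=\mathbb E_\xi F(x,y,\xi),\tag{1}$$

where $f$ is $\ell$-smooth and $\tau$-strongly concave in $y$, and $\mathcal Y\subset\mathbb R^{d_2}$ is compact and convex. Write $\kappa=\ell/\tau$.

SGC [2] bounds the second moment of a stochastic gradient by a multiple of the squared true gradient. Wang et al. [1] impose it on each player, with constants $\rho_1,\rho_2$. They state the complexity $O(\kappa^5(\rho_1d_1+\rho_2d_2)\epsilon^{-2})$ for `ZO-SGDA` and $O(\kappa(\rho_1d_1+\kappa\rho_2d_2\log\epsilon^{-1})\epsilon^{-2})$ for `ZO-SGDMSA`. They leave lower bounds open.

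Existing lower bounds concern other noise models. For first-order minimax methods, the rate is $\sqrt\kappa\,\epsilon^{-2}$ with exact gradients [4, 5] and $\kappa\epsilon^{-4}$ under bounded variance [6, 7, 8]. In those results the dual set is the whole space or is chosen with the instance. For zeroth-order minimization, the factor $d$ is necessary in the convex case [9]. Joint bounds in $d$ and $\epsilon$ for nonconvex functions were obtained in [10, 11], including the bound $\Omega(d\epsilon^{-4})$ of Xia and Yuan [11].

Two facts from convex optimization bear on SGC with constraints. First, a growth condition leaves noise at a solution whose gradient is nonzero [14, Proposition 2.8]. Second, a nonzero gradient pressing against a curved boundary acts like strong convexity [15, 16, 17].

Our rates come from balancing these effects. A dual gradient of norm $\Gamma$ permits variance $(\rho_2-1)\Gamma^2$, while a boundary with radius of curvature $R$ adds about $\Gamma/R$ to the strong concavity. The worst case is $\Gamma\approx\ell R$, with $R$ measured at scale $\epsilon/\ell$.

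**Our Contributions.** Table 1 summarizes the results.

(i) We prove a lower bound of order $(\rho_2-1)d_2\ell^3R^2\Delta\epsilon^{-4}$ on any prescribed set with a wide cap of curvature radius $R$. Here $\Delta$ is the initial gap. To our knowledge, this is the first lower bound for (1) under SGC that depends on the constraint set.

(ii) We give an algorithm with the same leading term. It needs no bound on the gradients or on their variance.

(iii) We deduce the exact complexity on $\ell_p$ balls and characterize the sets on which a finite complexity exists.

| Constraint set | Complexity under SGC | Reference |
|---|---|---|
| Bounded and convex | $O(d\epsilon^{-2})$, as stated | [1] |
| Contains a unit Euclidean ball | $\Omega(d\epsilon^{-4})$ | Theorem 4(b) |
| Unit $\ell_p$ ball, $2\le p<\infty$ | $\Theta(d^{p-1}\epsilon^{-2p})$ | Theorem 4(c) |
| Not strictly convex | $\infty$ | Theorem 4(a) |

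*Table 1: Number of function values for small $\epsilon$, with $d_1=d_2=d$. The two middle rows assume $d\ge\epsilon^{-2}\log^2\epsilon^{-1}$.*

Section 2 fixes the model. Sections 3 and 4 state the lower and upper bounds, Section 5 combines them, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

The set $\mathcal Y$ has diameter $D>0$, and $y^*(x)$ is the maximizer in (1). Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** On $\mathbb R^{d_1}\times\mathbb R^{d_2}$, the gradient of $f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\tau$-strongly concave. Moreover, $g(0)-\inf g\le\Delta$.

**Assumption 2 (SGC).** Each $F(\cdot,\cdot,\xi)$ is continuously differentiable. At every point, $\mathbb EF=f$, $\mathbb E\nabla F=\nabla f$, and
$$\mathbb E\|\nabla_xF\|^2\le\rho_1\|\nabla_xf\|^2,\qquad \mathbb E\|\nabla_yF\|^2\le\rho_2\|\nabla_yf\|^2 .$$
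Here $\rho_1\ge1$ and $\nu:=\rho_2-1>0$.

Both assumptions are imposed on the whole space because smoothing methods, including those of [1], query points outside $\mathcal Y$. Some of our hard instances also have *smooth samples*, meaning that
$$\mathbb E\|\nabla F(x,y,\xi)-\nabla F(x',y',\xi)\|^2\le\rho_2\ell^2\|(x,y)-(x',y')\|^2.$$
The upper bound does not use this property.

### 2.1 Zeroth-order gradient estimator

Let $U$ be uniform on $[-\frac12,\frac12]^{d_1+d_2}$, and put $f_\mu(x,y)=\mathbb Ef((x,y)+\mu U)$. Let $U^{i,\pm}$ be $U$ with its $i$th coordinate replaced by $\pm\frac12$. With fresh $U$ and $\xi$, we estimate $\partial_if_\mu(x,y)$ by
$$\frac{F((x,y)+\mu U^{i,+},\xi)-F((x,y)+\mu U^{i,-},\xi)}{\mu}.\tag{2}$$
Averaging $B$ independent copies for each primal coordinate gives $G_B(x,y)$, at a cost of $2d_1B$ values. The dual coordinates give $H_B(x,y)$, at a cost of $2d_2B$ values.

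### 2.2 Complexity measure

An algorithm knows $\mathcal Y$ and the constants in the assumptions, and it may be randomized. Let $\xi_1,\xi_2,\dots$ be independent samples. In each call, the algorithm adaptively chooses any $(x,y)$ and any index $i$, and receives $F(x,y,\xi_i)$.

**Definition 2.1.** $\mathcal K(\epsilon)$ is the least $N$ such that some algorithm making at most $N$ calls returns $\hat x$ with $\mathbb E\|\nabla g(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1 and 2. If no such $N$ exists, $\mathcal K(\epsilon)=\infty$.

### 2.3 Curvature of the constraint set

A unit vector $\mathbf n$ is an outer normal at $y'\in\mathcal Y$ if $\langle\mathbf n,y-y'\rangle\le0$ for all $y\in\mathcal Y$.

**Definition 2.2.** For $0<r\le D$, the *curvature radius at scale $r$* is
$$R_{\mathcal Y}(r)=\sup\Big\{\frac{\|y-y'\|^2}{\langle\mathbf n,y'-y\rangle}:\ y,y'\in\mathcal Y,\ \|y-y'\|\ge r,\ \mathbf n\text{ an outer normal at }y'\Big\}.$$

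A diametral pair shows that $R_{\mathcal Y}(r)\ge D$. We call $\mathcal Y$ *strictly convex* if each supporting hyperplane meets it in one point. In that case $R_{\mathcal Y}(r)$ is finite, by compactness.

The lower bounds use witnesses of flatness.

**Definition 2.3.** An *$(r,R)$-cap* consists of a point $o$, a unit vector $\mathbf n$ with $\langle\mathbf n,y-o\rangle\le0$ on $\mathcal Y$, and a depth $h\in[0,r^2/R]$.

- The cap *has a chord* if $o-h\mathbf n\pm r\mathbf e\in\mathcal Y$ for some unit vector $\mathbf e\perp\mathbf n$.
- The cap is *$(m,\beta)$-wide* if there is a $2m$-dimensional subspace $V\perp\mathbf n$ such that $\mathbb P(o-h\mathbf n+rZ\in\mathcal Y)\ge1-\beta$ for $Z\sim N(0,I_V/m)$.

## 3 Lower Bounds under Strong Growth

In this section $C_0$ is a sufficiently large absolute constant and $c_0>0$ is a sufficiently small one. We assume
$$r=C_0\epsilon/\ell,\qquad \kappa\ge C_0,\qquad \Delta\ge C_0\ell r^2,\qquad R\ge C_0r.\tag{3}$$

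### 3.1 A bound in every dimension

**Theorem 1.** Assume (3), and suppose that $\mathcal Y$ has an $(r,R)$-cap with a chord. Then, for every $d_1\ge1$,
$$\mathcal K(\epsilon)\ge c_0\,\nu\,(R/r)^2.$$
The bound remains true for instances with $\rho_1=1$ and smooth samples, even if each call reveals the entire function $F(\cdot,\cdot,\xi_i)$.

**Remark 1.** A flat face supplies such a cap for every $R$ once $\epsilon$ is small. Thus stochastic gradients and variance reduction cannot give a finite bound on a simplex either. This differs from the infinite complexity in [8, Theorem 3.6], which uses an unbounded dual set and unbounded dimension. Here $d_1=1$ and a square in the plane suffice.

### 3.2 A product bound in high dimension

**Theorem 2.** Assume (3), and let $T=\lfloor\Delta/(C_0\ell r^2)\rfloor$. Suppose that $\mathcal Y$ has an $(r,R)$-cap that is $(m,\frac1{100T})$-wide. Put
$$N=c_0\,\nu\,m\,T\,(R/r)^2=\Theta\Big(\frac{\nu\,m\,\ell^3R^2\Delta}{\epsilon^4}\Big),\qquad k=\lceil4\log(100T(N+1))\rceil,$$
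and suppose that $m\ge k$ and $d_1\ge1+Tk$.

Then every algorithm making at most $N$ calls has an instance with $\rho_1=1$ on which, with probability at least $1/2$, its output and all its primal queries satisfy $\|\nabla g(x)\|\ge3\epsilon$. In particular, $\mathcal K(\epsilon)>N$.

If the algorithm evaluates each sample at no more than two distinct values of $y$, the instance can be chosen to have smooth samples.

**Remark 2.** The conclusion covers the best-iterate criterion $\min_s\mathbb E\|\nabla g(x_s)\|^2\le\epsilon^2$ of [1], and the last sentence covers both of its stochastic algorithms. The conflict with [1] comes from its use of
$$\|\nabla_yf(x,y)\|^2\le2\ell\big(f(x,y^*(x))-f(x,y)\big).$$
This inequality fails at $y=y^*(x)$ whenever the gradient there is nonzero. Our results do not contradict the rate $\epsilon^{-2}$ for $\mathcal Y=\mathbb R^{d_2}$.

**Remark 3.** The proof uses a hidden chain in the tradition of [12, 13]. Three of its devices also appear in Xia and Yuan [11]: gating each link by an estimation problem, matching Gaussian noise to the signal to defeat sample reuse, and simulating the oracle from a prefix of the chain.

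In that construction, and in the lifting of [6], the point to be estimated travels about $\sqrt T$ step lengths. An $\ell_p$ ball with $p>2$ is sufficiently flat only within a bounded number of step lengths. We therefore store all $T$ estimation problems in one cap of radius $O(\epsilon/\ell)$. A scalar primal variable selects which problem the maximizing player must solve.

## 4 A Zeroth-Order Algorithm for Strictly Convex Constraints

The outer loop is an inexact proximal point method with one final refinement, as in [18, 19, 8]. As in [8], each subproblem is solved from the dual side. The new ingredient is the batch schedule. A cheap pilot run estimates the contraction supplied by the boundary, and the main run spends its samples accordingly.

**Algorithm 1** (`ZO-Prox`). The parameters are $\delta_0,\varsigma,S,\mu$. Set $B_0=\lceil24\kappa^2\rho_2\rceil$.

*Descent$(z,y)$.*
1. Set $x\leftarrow z$ and $B=\lceil8\rho_1/\varsigma\rceil$.
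2. Repeat $\lceil\log_2(2/\varsigma)\rceil$ times: $x\leftarrow z-G_B(x,y)/(2\ell)$.
3. Return $x$.

*Ascent$(z,\delta,(B_i))$.*
1. Take any $y\in\mathcal Y$ and set $I=\lceil8\kappa\log(2D/\delta)\rceil$.
2. For $i=I,I-1,\dots,1$: set $x\leftarrow\text{Descent}(z,y)$, then $y\leftarrow\mathrm{Proj}_{\mathcal Y}[y+H_{B_i}(x,y)/(2\ell)]$.
3. Return $(\text{Descent}(z,y),y)$.

*Prox$(z,\delta)$.*
1. Set $R=R_{\mathcal Y}(\delta)$ and $M=\nu R^2/\delta^2$.
2. Obtain $(x,y)$ from Ascent with $B_i=B_0$.
3. Set $b=\min\{1,\ 1/\kappa+\|H_{B_0}(x,y)\|/(2\ell R)\}$.
4. Run Ascent with $B_i=B_0+\lceil Mb/(1+bi)^2\rceil$ and return its primal point.

*Main loop.*
1. Set $z_0=0$ and $z_{s+1}=\text{Prox}(z_s,\delta_0)$ for $0\le s<S$.
2. Draw $s$ uniformly from $\{0,\dots,S-1\}$ and return $\hat x=\text{Prox}(z_s,\delta_0/\kappa)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\mathcal Y$ be strictly convex, and let $\epsilon\le\min\{\tau D,\sqrt{\ell\Delta}\}$. For a sufficiently small absolute constant $c_1\le1/16$, set
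$$\delta_0=\frac{c_1\epsilon}{\ell},\qquad\varsigma=\frac{c_1}{\kappa^4},\qquad S=\Big\lceil\frac{\Delta}{\ell\delta_0^2}\Big\rceil,\qquad\mu=\frac{\delta_0}{\kappa}\sqrt{\frac{12}{d_1+d_2}}.$$
Then `ZO-Prox` returns $\hat x$ with $\mathbb E\|\nabla g(\hat x)\|^2\le\epsilon^2$. Its number of calls is at most
$$C\nu d_2\Big[\frac{\ell^3\Delta\,R_{\mathcal Y}(\delta_0)^2}{\epsilon^4}+\frac{\kappa^2\ell^2R_{\mathcal Y}(\delta_0/\kappa)^2}{\epsilon^2}\Big]+C\kappa^5(\rho_1d_1+\rho_2d_2)\frac{\ell\Delta}{\epsilon^2}\log^2\frac{2\kappa\ell D}{\epsilon}.\tag{4}$$

**Remark 4.** Up to logarithms, the last term is the bound stated for `ZO-SGDA` in [1]. The bracket is the cost of an active constraint, and its first term has the form of the lower bound in Theorem 2.

## 5 Optimal Complexities

**Theorem 4.** Fix $\ell,\Delta,\rho_1,\rho_2$ and $\kappa\ge C_0$.

(a) For any $d_1,d_2$, the complexity $\mathcal K(\epsilon)$ is finite for every $\epsilon>0$ if and only if $\mathcal Y$ is strictly convex.

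Now fix $R_0>0$ and $p\in[2,\infty)$. For all sufficiently small $\epsilon$ and all $d_1=d_2=d\ge\epsilon^{-2}\log^2\epsilon^{-1}$, the following hold.

(b) If $\mathcal Y$ contains a Euclidean ball of radius $R_0$, then $\mathcal K(\epsilon)\ge c\,(\rho_2-1)\,d\,\ell^3R_0^2\Delta\,\epsilon^{-4}$.

(c) If $\mathcal Y$ is the unit $\ell_p$ ball, then, with implied constants depending only on $p$,
$$\mathcal K(\epsilon)=\Theta\Big(\frac{(\rho_2-1)\,d^{\,p-1}\,\ell^{\,2p-1}\Delta}{\epsilon^{2p}}\Big).$$

**Remark 5.** By (b) and (c), the Euclidean unit ball is, up to a constant, the easiest set that contains a unit ball. For $p>2$, both the linear dependence on $d$ and the bounded-variance exponent $4$ are exceeded. The parameters $\kappa$ and $\rho_1$ affect only how small $\epsilon$ must be.

## 6 Conclusions

With an active dual constraint, strong growth behaves like a variance bound of size $(\rho_2-1)\ell^2R^2$, where $R$ is the curvature radius at scale $\epsilon/\ell$. We proved matching bounds on all $\ell_p$ balls with $2\le p<\infty$ and showed that a flat face rules out any finite guarantee.

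Two cases remain open. The matching bounds need high dimension, so the exact rate in fixed dimension is unknown. For smooth samples evaluated at many dual points, only Theorem 1 applies, and variance reduction may improve the rate on curved sets.

## Appendix A. Technical Preparations

In Appendices A–C, the constants $c,C$ do not depend on $C_0$ or $c_0$.

**Lemma A.1** ([3, Lemma 4.3]). Under Assumption 1, $g$ is $(1+\kappa)\ell$-smooth and $\nabla g(x)=\nabla_xf(x,y^*(x))$.

**Lemma A.2.**

(a) If $Z\sim N(0,I_m/m)$, then $\mathbb P(\|Z\|>2)\le e^{-m/2}$.

(b) A Gaussian vector in $\mathbb R^m$ whose inverse covariance has trace at most $2m^2$ lies in a given ball of radius $1/4$ with probability at most $e^{-m/2}$.

*Proof.* Part (a) is Gaussian concentration, since $\mathbb E\|Z\|\le1$. In (b), the inverse covariance has determinant at most $(2m)^m$ by the AM–GM inequality. Hence the density is at most $(m/\pi)^{m/2}$. The ball has volume at most $(2\pi e/m)^{m/2}4^{-m}$. The product is $(e/8)^{m/2}\le e^{-m/2}$. ∎

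**Lemma A.3.** Suppose that $\|\nabla^2\varphi+I\|\le\frac12$ everywhere and that $\langle\mathbf n,y\rangle\le0$ on $\mathcal Y$. Let $\Gamma\ge1$ and $0\le h\le1/(400\Gamma)$. If
$$\langle\mathbf n,\bar y\rangle=0,\qquad\nabla\varphi(\bar y)=\Gamma\mathbf n,\qquad\bar y-h\mathbf n\in\mathcal Y,$$
then the maximizer $y^*$ of $\varphi$ on $\mathcal Y$ satisfies $\|y^*-\bar y\|\le1/8$.

*Proof.* The Hessian bounds and $\langle\mathbf n,y^*-\bar y\rangle\le0$ give
$$\varphi(\bar y)-\Gamma h-\tfrac34h^2\le\varphi(\bar y-h\mathbf n)\le\varphi(y^*)\le\varphi(\bar y)-\tfrac14\|y^*-\bar y\|^2.$$
Thus $\|y^*-\bar y\|^2\le4\Gamma h+3h^2<1/64$. ∎

**Cutoffs.** Fix a smooth nonincreasing $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. For $A>0$, the first two derivatives of $u\mapsto\zeta(\|u\|/A)$ have norms at most $C/A$ and $C/A^2$, in every dimension.

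The map $\mathrm{cl}_A(u)=\zeta(\|u\|/A)\,u$ is the identity for $\|u\|\le A/8$. Its norm is at most $A/4$, and its first two derivatives have norms at most $C$ and $C/A$. We write $\chi(y)=\zeta(\|y\|/\Gamma)$.

**Rescaling.** We construct each hard instance $F^0$ on the set $(\mathcal Y-o)/\lambda$. Its mean is $\frac12$-strongly concave in $y$ and $L_0$-smooth, for an absolute constant $L_0\ge1$. We then take
$$F(x,y,\xi)=\frac{\ell\lambda^2}{L_0}F^0\Big(\frac x\lambda,\frac{y-o}\lambda,\xi\Big).\tag{5}$$
The new mean is $\ell$-smooth, and it is $\tau$-strongly concave if $\kappa\ge2L_0$. SGC is unchanged, and smooth samples with constant $L_0$ become smooth samples with constant $\ell$. The gap is multiplied by $\ell\lambda^2/L_0$ and $\nabla g$ by $\ell\lambda/L_0$.

In Appendices B and C, the symbols $F,f,g,\mathcal Y,h$ refer to the normalized problem, and $s=\langle\mathbf n,y\rangle$.

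## Appendix B. Proof of Theorem 1

Take $\lambda=r$ and $\Gamma=R/(400r)$. By (3), $\Gamma$ exceeds any prescribed absolute constant when $C_0$ is large. After normalization, $s\le0$ on $\mathcal Y$, $h\le1/(400\Gamma)$, and $\pm\mathbf e-h\mathbf n\in\mathcal Y$. Put $w=\langle\mathbf e,y\rangle$. For $\theta\in\{-1,1\}$ and $\xi\sim N(0,1)$, define
$$F(x,y,\xi)=\tfrac12\|x\|^2-x_1w+\Gamma s-\tfrac12\|y\|^2+(\theta+\sigma\xi)\chi(y)w,\qquad\sigma^2=c\nu\Gamma^2.$$

*Assumptions.* The function $\chi w$ has gradient norm at most $C$ and Hessian norm at most $C/\Gamma\le\frac12$. Thus $\|\nabla^2_{yy}f+I\|\le\frac12$, and we may take $L_0=2$.

The noise does not depend on $x$. Its gradient has second moment at most $C\sigma^2$ and vanishes unless $\|y\|\le\Gamma/4$. In that region, $\partial_sf\ge\frac34\Gamma-C\ge\Gamma/2$. So SGC holds with $\rho_1=1$ when $c$ is small. The samples are smooth because $\sigma^2(C/\Gamma)^2\le\nu$.

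*Stationary points.* Let $\bar x=(\theta/2,0,\dots,0)$ and $\bar y=\theta\mathbf e/2$. Then $\nabla_yf(\bar x,\bar y)=\Gamma\mathbf n$, and $\bar y-h\mathbf n\in\mathcal Y$ by convexity. Lemmas A.1 and A.3 give $\|\nabla g(\bar x)\|\le1/8$.

The function $g$ is $\frac12\|x\|^2$ plus a maximum of affine functions, so it is $1$-strongly convex. It is also $10$-smooth, and hence $g(0)-\inf g\le\frac12\|\nabla g(0)\|^2\le14$. Moreover, $\|\nabla g(x)\|\le1/8$ implies $\|x-\bar x\|\le1/4$, and therefore $\operatorname{sign}x_1=\theta$.

*Information.* A sample function is determined by $\theta+\sigma\xi$. For $n\le\sigma^2/4$ samples, the two possible laws have relative entropy $2n/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For one value of $\theta$, the output therefore has $\|\nabla g(\hat x)\|>1/8$ with probability at least $1/4$.

After (5), the gap is at most $7\ell r^2\le\Delta$, and the threshold $1/8$ becomes $C_0\epsilon/16\ge3\epsilon$. Thus $\mathbb E\|\nabla g(\hat x)\|^2>\epsilon^2$. Since $\sigma^2/4\ge c_0\nu(R/r)^2$, the theorem follows. ∎

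## Appendix C. Proof of Theorem 2

### C.1 The instance

Let $K\ge100$ be an absolute constant, fixed in Lemma C.1. Take $\lambda=r/K^2$ and $\Gamma=R/(400K^2r)$. Then $h\le1/(400\Gamma)$, and $\Gamma\ge K^3$ when $C_0$ is large.

Use orthonormal coordinates $y=(v,w,s,y')$, where $u=(v,w)\in\mathbb R^m\times\mathbb R^m$ parametrizes $V$. Write $x=(t,z_1,\dots,z_T)\in\mathbb R\times(\mathbb R^k)^T$. Any further primal coordinates are unused.

For $1\le j\le T$, draw independently
$$\bar v_j\sim N(0,K^4I_m/m),\qquad\bar w_j\sim N(0,I_m/m),\qquad\bar z_j\sim N(0,I_k/k),$$
and put $\bar y_j=(\bar v_j,\bar w_j,0,0)$. Call these parameters *good* if, for all $j$ and all $i\ne j$:

- (G1) $\|\bar v_j\|\le2K^2$ and $\|\bar v_i-\bar v_j\|>K^2/2$;
- (G2) $\|\bar w_j\|\le2$ and $\|\bar z_j\|\le2$;
- (G3) $\bar y_j-h\mathbf n\in\mathcal Y$.

Apply Lemma A.2(a) to the norms and Lemma A.2(b) to $(\bar v_i-\bar v_j)/(2K^2)$. This shows that (G1) or (G2) fails with probability at most $(T^2+3T)e^{-k/2}$.

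By wideness, each of the two points $(\bar v_j,\pm K^2\bar w_j,-h,0)$ lies in $\mathcal Y$ with probability at least $1-1/(100T)$. When both do, (G3) holds for $j$ by convexity. Since $e^{-k/2}\le(100T(N+1))^{-2}$, the parameters are good with probability at least $19/20$.

We need three auxiliary functions:

- a smooth nonincreasing $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{16}]$, equals $0$ on $[6,\infty)$, and has $\eta'\le-\frac16$ on $[\frac18,5]$;
- a smooth even convex $\Sigma:\mathbb R\to\mathbb R$ with $\Sigma(0)=0$ and $\Sigma'=1$ on $[\frac18,\infty)$;
- the convex $1$-smooth function $q(z)=\frac12(\|z\|-2)_+^2$.

Put $S_j(t)=1+\Sigma(t-j)-\Sigma(t-j-1)$. Then $0\le S_j\le2$, $S_j'\ge0$ and $\sum_jS_j'\le2$. For $1\le j\le T$, define
$$A_j=\zeta(\|z_j-\bar z_j\|),\quad\eta_j=\eta(\|z_j-\bar z_j\|),\quad\gamma_j=\zeta(\|w-\bar w_j\|),\quad W_j=\zeta(|t-j|),$$
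and set $A_0=1$ and $A_{T+1}=0$. With an absolute constant $\Lambda$, also fixed in Lemma C.1, let
$$\begin{aligned}
\Psi(x)&=\Lambda\Big[\Sigma(t-1)-\sum_jA_jS_j(t)\Big]+\sum_j\big[q(z_j)-\eta_j(A_j+A_{j+1})\big],\\
L(x,w)&=\frac1K\sum_jW_jA_{j-1}\gamma_j\eta_j,\\
Q(t,y)&=\Gamma s-\tfrac12\|y\|^2+\sum_jW_j\langle\bar v_j,\mathrm{cl}_{K^3}(v)\rangle,\\
\mathbf a(u)&=\big(\zeta(\|v-\bar v_j\|/K^2)\,\mathrm{cl}_K(w)\big)_{j=1}^T\in(\mathbb R^m)^T.
\end{aligned}$$
Write $\bar w=(\bar w_1,\dots,\bar w_T)$. The instance is
$$F(x,y,\xi)=\Psi-L+Q+\chi(y)\big[\langle\mathbf a(u),\bar w\rangle+\sigma\langle\mathbf b(u),\xi\rangle\big],\qquad\sigma^2=\frac{c\nu\Gamma^2}m,\tag{6}$$
where $\xi$ is a standard Gaussian vector. For general algorithms we take $\mathbf b=\mathbf a$. For the last claim of the theorem we take $\mathbf b(u)=(1,u)$.

The design is as follows. Once $z_1,\dots,z_{j-1}$ are in place, $\Psi$ drives $t$ to $j$. The maximizer then sits near $\bar y_j$, where $\gamma_j=1$, and $L$ pulls $z_j$ toward $\bar z_j$. To observe this pull, an algorithm must first estimate $\bar w_j$ through the noise.

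### C.2 Properties of the instance

**Lemma C.1.** There are absolute constants $K,\Lambda,L_0$ such that good parameters have the following properties.

(a) $\|\nabla^2_{yy}f+I\|\le\frac12$ and $|\partial_t(f-\Psi)|\le\Lambda/2-1$.

(b) $f$ is $L_0$-smooth and $g(0)-\inf g\le CT$.

(c) SGC holds with $\rho_1=1$. If $\mathbf b=(1,u)$, the samples are smooth.

*Proof.* (a) The functions $W_j$ have disjoint supports. By (G1), so do the blocks of $\mathbf a$. Hence only one term in each corresponding sum contributes at a given point.

In this paragraph $C$ is independent of $K$. By the cutoff bounds, $\langle\mathbf a,\bar w\rangle$ and its first two derivatives are bounded by $K/2$, $C$ and $C/K$. Since $\Gamma\ge K^3$, the Hessian of $\chi\langle\mathbf a,\bar w\rangle$ has norm at most $C/K$. The sum in $Q$ has dual Hessian of norm at most $2K^2\cdot C/K^3$, and $L$ has dual Hessian of norm at most $C/K$. Fix $K$ so that the total is at most $\frac12$.

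From now on $K$ is absorbed into the constants. Only the $W_j$ contribute to $\partial_t(f-\Psi)$, so this derivative is bounded by a constant independent of $\Lambda$. Choose $\Lambda$ accordingly.

(b) The $z$-Hessian of $\Psi-\sum_jq(z_j)$ is block tridiagonal with bounded blocks. At each $t$, at most two of the $S_j$ have a nonzero first or second derivative, so the row and column of $t$ are bounded too. Thus $\Psi$ is $C$-smooth. The remaining terms of $f$ are $C$-smooth by disjointness of supports.

Next, $|f-\Psi-\Gamma s+\frac12\|y\|^2|\le C$. So $g-\Psi$ stays within $C$ of a constant. Finally, $\Psi(0)\le\Lambda$ and $\Psi\ge-2(\Lambda+1)T$.

(c) The noise does not depend on $x$. For either choice of $\mathbf b$, the Jacobian of $\chi\mathbf b$ has norm at most $C$ and at most $2m+1$ nonzero rows. The noise gradient therefore has second moment at most $Cm\sigma^2\le\nu\Gamma^2/4$, when $c$ is small. It vanishes unless $\|y\|\le\Gamma/4$, and there $\partial_sf\ge\frac34\Gamma-C/\Gamma\ge\Gamma/2$. This proves SGC.

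For $\mathbf b=(1,u)$, the Jacobian is $C\sqrt m/\Gamma$-Lipschitz in Frobenius norm. Since $Cm\sigma^2/\Gamma^2\le\nu$, the samples are smooth. ∎

**Lemma C.2.** For good parameters, $\|\nabla g(x)\|>1/(24K)$ whenever $A_T<1$.

*Proof.* Let $y=y^*(x)$, and suppose that $\|\nabla_xf(x,y)\|\le1/(24K)$.

Consider any $j\le T$ with $A_j<1$, so that $r_j:=\|z_j-\bar z_j\|>1/8$. We differentiate $f$ in the direction $(z_j-\bar z_j)/r_j$. Convexity and $q(\bar z_j)=0$ show that $q$ contributes at least $q(z_j)/r_j$. Every other term involving $z_j$ is minus a product of nonnegative factors, none of which increases with $r_j$. Keeping only the derivatives of $\eta_j$ gives
$$\frac1{24K}\ge\frac{q(z_j)}{r_j}+|\eta'(r_j)|\Big(A_j+A_{j+1}+\frac{W_jA_{j-1}\gamma_j}K\Big).$$
If $r_j\ge5$, the first term on the right is at least $(r_j-4)^2/(2r_j)\ge1/10$, which is impossible. Hence $|\eta'(r_j)|\ge1/6$, and
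$$A_j+A_{j+1}+\frac{W_jA_{j-1}\gamma_j}K\le\frac1{4K}.\tag{7}$$

Now let $j$ be the first index with $A_j<1$. Then (7) gives $W_j\gamma_j\le1/4$. By induction, it also gives $A_i\le1/4$ for all $i\ge j$. Telescoping the terms with $i<j$,
$$\partial_t\Psi=\Lambda\Big[\Sigma'(t-j)-\sum_{i=j}^TA_iS_i'(t)\Big],$$
and the last sum lies in $[0,\frac12]$. If $|t-j|\ge1/8$, Lemma C.1(a) gives $|\partial_tf|\ge1$, a contradiction. So $|t-j|<1/8$. It follows that $W_j=1$, all other $W_i$ vanish, and $\gamma_j\le1/4$ at $y^*(x)$.

Near $\bar y_j$, the function $f(x,\cdot)$ equals a constant plus
$$\Gamma s-\tfrac12\|y\|^2+\langle\bar v_j,v\rangle+\langle\bar w_j,w\rangle.$$
Its gradient at $\bar y_j$ is $\Gamma\mathbf n$. By (G3) and Lemma A.3, $\|y^*(x)-\bar y_j\|\le1/8$. Thus $\gamma_j=1$ at $y^*(x)$, a contradiction. ∎

### C.3 Information gained by an algorithm

**Lemma C.3.** Under (G1), for all $u,u'\in\mathbb R^{2m}$ and $\alpha\in\mathbb R$,
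$$\|\mathbf a(u)-\alpha\mathbf a(u')\|\le C\|(1-\alpha,\ u-\alpha u')\|.$$

*Proof.* The map $\mathbf a$ is bounded by $C$, is $C$-Lipschitz, and vanishes for $\|u\|>3K^2$.

If $\mathbf a(u)\ne0$, write the difference as $(1-\alpha)\mathbf a(u)+\alpha(\mathbf a(u)-\mathbf a(u'))$, and use $|\alpha|\|u-u'\|\le\|u-\alpha u'\|+|1-\alpha|\|u\|$.

If $\mathbf a(u')\ne0$, write it as $\mathbf a(u)-\mathbf a(u')+(1-\alpha)\mathbf a(u')$, and use $\|u-u'\|\le\|u-\alpha u'\|+|1-\alpha|\|u'\|$.

In the remaining case the difference is zero. ∎

**Lemma C.4.** Fix $\bar v_1,\dots,\bar v_T$ satisfying (G1), and run an algorithm with at most $N$ calls on (6). With probability at least $1-(N+1)(T+1)e^{-k/2}$, we have $A_T=0$ at all its queries and at its output. The probability is over the remaining parameters, the samples and the algorithm's random seed.

*Proof.* Treat the output as a final, unanswered query. For $0\le J<T$, let $P_J$ be $\Psi-L$ with $A_j$ and $\gamma_j$ replaced by $0$ for all $j>J$. Every $\eta_j$ with $j>J$ then has coefficient zero. So $P_J$ involves only $(\bar z_j,\bar w_j)_{j\le J}$. Moreover, $P_J=\Psi-L$ at every point where
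$$\gamma_{J+1}=0\quad\text{and}\quad A_j=0\ \text{ for all }j>J.\tag{8}$$

*A reference run.* We answer the $n$th query $(x_n,y_n,i_n)$ with
$$P_{J_n}+Q+\chi Z_n,\qquad Z_n=\langle\mathbf a(u_n),\bar w\rangle+\sigma\langle\mathbf b(u_n),\xi_{i_n}\rangle,$$
where $J_n$ is defined below from the earlier queries.

Subtract from $\mathbf b(u_n)$ its orthogonal projection onto the span of the earlier vectors $\mathbf b(u_l)$ with $i_l=i_n$. Call the result $\tilde{\mathbf b}_n$. Form $\tilde{\mathbf a}_n$ and $\tilde Z_n$ with the same coefficients. If $u_n$ repeats an earlier point of that sample, simply subtract the earlier term.

We have $\|\tilde{\mathbf a}_n\|\le C\|\tilde{\mathbf b}_n\|$. This is immediate when $\mathbf b=\mathbf a$. When $\mathbf b=(1,u)$, a new point has at most one distinct predecessor in its sample, and Lemma C.3 applies.

If $\tilde{\mathbf b}_n=0$, then $\tilde Z_n=0$, and we set $\mathbf p_n=0$ and $Y_n=0$. Otherwise, set
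$$\mathbf p_n=\frac{\tilde{\mathbf a}_n}{\sigma\|\tilde{\mathbf b}_n\|},\qquad Y_n=\frac{\tilde Z_n}{\sigma\|\tilde{\mathbf b}_n\|}=\langle\mathbf p_n,\bar w\rangle+\Big\langle\frac{\tilde{\mathbf b}_n}{\|\tilde{\mathbf b}_n\|},\xi_{i_n}\Big\rangle.$$
The last term reads $\xi_{i_n}$ in a direction orthogonal to all directions read before. It is therefore standard normal given the parameters, the seed and the past. Also, $Z_n$ can be recovered from $Y_n$ and the past.

Let $\mathbf p_{l,j}\in\mathbb R^m$ be the $j$th block of $\mathbf p_l$. Define $J_n+1$ to be the least $j$ such that
$$\sum_{l<n}\|\mathbf p_{l,j}\|^2<m^2.$$
Such a $j\le T$ exists, because $\sum_l\|\mathbf p_l\|^2\le CN/\sigma^2<Tm^2$ when $c_0$ is small. The sequence $J_n$ is nondecreasing.

*Conditional laws in the reference run.* Fix $n$ and $j$. Condition on the seed, on $Y_1,\dots,Y_{n-1}$, and on all parameters except $(\bar z_j,\bar w_j)$. As long as $J_l<j$, these data determine the $l$th answer for $l<n$. By induction, they determine whether $J_n<j$. On that event they also determine $J_n$ and the first $n$ queries.

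On the event $J_n<j$, Bayes' formula now shows that $\bar z_j$ keeps its prior law, while $\bar w_j$ has density proportional to
$$\exp\Big(-\frac m2\|\bar w_j\|^2-\frac12\sum_{l<n}\big(Y_l-\langle\mathbf p_l,\bar w\rangle\big)^2\Big).$$
This is Gaussian with inverse covariance $mI+\sum_{l<n}\mathbf p_{l,j}\mathbf p_{l,j}^\top$. If $j=J_n+1$, the trace of this matrix is less than $2m^2$.

Apply Lemma A.2(b) at the $n$th query. For each $j>J_n$, the conditional probability that $A_j\ne0$ is at most $e^{-k/2}$. For $j=J_n+1$, the conditional probability that $\gamma_j\ne0$ is at most $e^{-m/2}\le e^{-k/2}$.

By a union bound, every reference query satisfies (8) with $J=J_n$, except with probability at most $(N+1)(T+1)e^{-k/2}$. On this event the true run and the reference run coincide, by induction on $n$. Since $J_n<T$, we have $A_T=0$ throughout. ∎

**Proof of Theorem 2.** With probability at least $9/10$, the parameters are good and the event of Lemma C.4 occurs. Hence some fixed good parameters give that event probability at least $1/2$. On that event, Lemma C.2 gives $\|\nabla g\|>1/(24K)$ at every query and at the output.

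Apply (5) and Lemma C.1. For large $C_0$, the gap is at most $CT\ell r^2\le\Delta$, and the gradient threshold becomes $C_0\epsilon/(24K^3L_0)\ge3\epsilon$. ∎

## Appendix D. Convergence Analysis of `ZO-Prox` (Algorithm 1)

Put $\iota=\ell\mu\sqrt{(d_1+d_2)/12}=\ell\delta_0/\kappa$. The constants in the error bounds below do not depend on $c_1$.

**Lemma D.1.** The estimators $G_B$ and $H_B$ are unbiased for $\nabla_xf_\mu$ and $\nabla_yf_\mu$, and
$$\mathbb E\|G_B-\nabla_xf_\mu\|^2\le\frac{\rho_1(\|\nabla_xf_\mu\|^2+\iota^2)}B,\qquad\mathbb E\|H_B-\nabla_yf_\mu\|^2\le\frac{\nu\|\nabla_yf_\mu\|^2+\rho_2\iota^2}B.$$
The function $f_\mu$ is $\ell$-smooth and $\tau$-strongly concave in $y$. Its value function $g_\mu$ has gap at most $\Delta+\iota^2/\ell$, and $\|\nabla g_\mu-\nabla g\|\le2\kappa\iota$.

*Proof.* The quotient (2) is the conditional expectation of $\partial_iF((x,y)+\mu U,\xi)$ given $\xi$ and the other coordinates of $U$. This proves unbiasedness. By Jensen's inequality and SGC, the total variance of $H_1$ is at most
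$$\rho_2\,\mathbb E\|\nabla_yf((x,y)+\mu U)\|^2-\|\nabla_yf_\mu\|^2.$$
The vector $\nabla f((x,y)+\mu U)$ has variance at most $\ell^2\mu^2\mathbb E\|U\|^2=\iota^2$. This gives the dual bound, and the primal bound follows in the same way.

Averaging preserves smoothness and strong concavity. It also gives $|f_\mu-f|\le\iota^2/(2\ell)$ and $\|\nabla f_\mu-\nabla f\|\le\iota$. The two maximizers over $\mathcal Y$ are therefore within $\iota/\tau$ of each other, and Lemma A.1 finishes the proof. ∎

In the next three lemmas, $f$ and $g$ stand for $f_\mu$ and $g_\mu$. Fix a center $z$ and $\delta\in\{\delta_0,\delta_0/\kappa\}$, and put $R=R_{\mathcal Y}(\delta)$. Then $\iota\le\ell\delta$ and $\kappa\delta\le D\le R$.

The function $f(\cdot,y)+\ell\|\cdot-z\|^2$ is $\ell$-strongly convex. Let $X(y)$ be its minimizer and $\psi(y)$ its minimum. Then $X$ is $1$-Lipschitz. The function $\psi$ is $\tau$-strongly concave and $2\ell$-smooth, with $\nabla\psi(y)=\nabla_yf(X(y),y)$.

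Let $y^\circ$ maximize $\psi$ on $\mathcal Y$, and put $x^\circ=X(y^\circ)$. The optimality conditions show that $(x^\circ,y^\circ)$ is a saddle point, so $x^\circ$ minimizes $g+\ell\|\cdot-z\|^2$. Define
$$\Gamma=\|\nabla\psi(y^\circ)\|,\qquad a=\frac{\Gamma}{2\ell R},\qquad\theta=\frac1{(1+a)^2},\qquad q=1-\frac1{4\kappa},$$
$$\varrho=\|x^\circ-z\|,\qquad\mathcal A=\delta^2+\kappa^2\varsigma\varrho^2.$$

**Lemma D.2.** The output $x$ of Descent$(z,y)$ satisfies
$$\mathbb E\|x-X(y)\|^2\le\varsigma\big(2\varrho^2+2\|y-y^\circ\|^2+\delta^2\big).$$

*Proof.* Write $X=X(y)$. The map $x\mapsto z-\nabla_xf(x,y)/(2\ell)$ is $\frac12$-Lipschitz and fixes $X$. Also, $\|\nabla_xf(x,y)\|\le2\ell\|X-z\|+\ell\|x-X\|$. Lemma D.1 and $\rho_1/B\le\varsigma/8$ show that one step satisfies
$$\mathbb E\|x_+-X\|^2\le\tfrac12\|x-X\|^2+\tfrac\varsigma4(\|X-z\|^2+\delta^2).$$
After $\lceil\log_2(2/\varsigma)\rceil$ steps, the error is at most $\varsigma(\|X-z\|^2+\delta^2)$. Now use $\|X-z\|\le\varrho+\|y-y^\circ\|$. ∎

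**Lemma D.3.** For fixed batch sizes $B_i\ge B_0$, the output $(x,y)$ of Ascent satisfies
$$\mathbb E\|(x,y)-(x^\circ,y^\circ)\|^2\le C\mathcal A+C\nu R^2a^2\sum_{i=1}^I\frac{\theta^iq^{i-1}}{B_i}.\tag{9}$$

*Proof.* Consider one step from $y$ to $y_+$ with batch size $B$. Put $e=\|y-y^\circ\|$, $e_+=\|y_+-y^\circ\|$, $\Xi=\|x-X(y)\|$, and
$$\Upsilon=y-y^\circ+\frac{H_B(x,y)-\nabla\psi(y^\circ)}{2\ell}.$$
The variational inequality of the projection gives
$$e_+^2+\frac1{2\ell}\langle\nabla\psi(y^\circ),y^\circ-y_+\rangle\le\|\Upsilon\|e_+.$$
The second term is nonnegative. By Definition 2.2, it is at least $ae_+^2$ when $e_+\ge\delta$. So either $e_+^2\le\theta\|\Upsilon\|^2$ or $e_+^2\le\min\{\|\Upsilon\|^2,\delta^2\}$. In both cases,
$$e_+^2\le\theta\|\Upsilon\|^2+(1-\theta)\delta^2.\tag{10}$$

The map $y\mapsto y+\nabla\psi(y)/(2\ell)$ is $(1-\frac1{2\kappa})$-Lipschitz. Given $(x,y)$, the mean of $\Upsilon$ therefore has squared norm at most
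$$\Big(\big(1-\tfrac1{2\kappa}\big)e+\tfrac12\Xi\Big)^2\le\big(1-\tfrac1{2\kappa}\big)e^2+\tfrac\kappa2\Xi^2.$$
We have $\|\nabla_yf(x,y)\|\le\Gamma+2\ell e+\ell\Xi$ and $B\ge24\kappa\rho_2$. By Lemma D.1, the conditional variance of $\Upsilon$ is at most
$$\frac{3\nu a^2R^2}B+\frac{e^2+\Xi^2+\delta^2}{8\kappa}.$$
In the sum of these two bounds, the coefficient of $\Xi^2$ is at most $\kappa$. Lemma D.2 and $\varsigma\le1/(16\kappa^2)$ then give
$$\mathbb E[\|\Upsilon\|^2\mid y]\le qe^2+\frac{3\nu a^2R^2}B+2\kappa\varsigma\varrho^2+\frac{\delta^2}{4\kappa}.$$

Insert this in (10) and unroll the recursion. Step $i$ is followed by $i-1$ further steps, and $q^ID^2\le\delta^2$. The final point satisfies
$$\mathbb Ee^2\le3\delta^2+8\kappa^2\varsigma\varrho^2+3\nu a^2R^2\sum_i\frac{\theta^iq^{i-1}}{B_i}.$$
Since $\|x-x^\circ\|\le\Xi+e$, one more application of Lemma D.2 proves (9). ∎

**Lemma D.4.** The output $x$ of Prox$(z,\delta)$ satisfies $\mathbb E\|x-x^\circ\|^2\le C\delta^2+\varrho^2/(2\kappa^2)$.

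*Proof.* *The pilot run.* We have $a^2\sum_{i=1}^I\theta^i\le a/(2+a)\le1$. By (9), the pilot has mean squared error at most $C(\mathcal A+R^2/\kappa^2)$. Put $\hat a=\|H_{B_0}(x,y)\|/(2\ell R)$. Smoothness and Lemma D.1 give
$$\mathbb E|\hat a-a|^2\le C\Big(\frac{\mathcal A}{R^2}+\frac{1+a^2}{\kappa^2}\Big).$$

Let $\bar b=\min\{1,1/\kappa+a\}$. We claim that $|b-\bar b|\le3|\hat a-a|/(1+a)$. For $a\le2$, this follows from $|b-\bar b|\le|\hat a-a|$. For $a>2$, the event $b\ne\bar b$ forces $\hat a<1$, and then the right side is at least $1$. Since $\kappa\delta\le R$ and $\delta^2\le\mathcal A$, we obtain
$$\kappa\,\mathbb E|b-\bar b|\le C\sqrt{\mathcal A}/\delta.\tag{11}$$

*The main run.* Condition on $b$. We have $a^2\theta\le\bar b^2$ and
$$1-\theta q\ge\max\Big\{\frac a{1+a},\frac1{4\kappa}\Big\}\ge\frac{\bar b}6.$$
Use $\sum_{i\ge1}(1-\alpha)^{i-1}=1/\alpha$ and $\sum_{i\ge1}i^2(1-\alpha)^{i-1}\le2/\alpha^3$ with $\alpha=\bar b/6$. The last term of (9) is at most
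$$C\delta^2\bar b^2\sum_{i\ge1}\Big(1-\frac{\bar b}6\Big)^{i-1}\frac{(1+bi)^2}b\le C\delta^2\Big(\frac{\bar b}b+\frac b{\bar b}\Big)\le C\delta^2\big(1+\kappa|b-\bar b|\big),$$
where the last step uses $b,\bar b\ge1/\kappa$. By (11), its expectation is at most $C\mathcal A$.

Thus $\mathbb E\|x-x^\circ\|^2\le C\delta^2+Cc_1\varrho^2/\kappa^2$. The claim follows for small $c_1$. ∎

**Proof of Theorem 3.** Let $\bar g(z)=\min_x\{g_\mu(x)+\ell\|x-z\|^2\}$, and let $x_s^\circ$ and $\varrho_s$ correspond to the center $z_s$. Then
$$\bar g(z_{s+1})\le g_\mu(x_s^\circ)+\ell\|x_s^\circ-z_{s+1}\|^2=\bar g(z_s)-\ell\varrho_s^2+\ell\|x_s^\circ-z_{s+1}\|^2.$$
Apply Lemma D.4 and sum over $s$, using $\bar g(0)-\inf\bar g\le\Delta+\ell\delta_0^2$. For a uniformly random $s<S$, this gives $\mathbb E\varrho_s^2\le C\delta_0^2$.

The final call then satisfies $\mathbb E\|\hat x-x_s^\circ\|^2\le C\delta_0^2/\kappa^2$. We have $\|\nabla g_\mu(x_s^\circ)\|=2\ell\varrho_s$, and $g_\mu$ is $2\kappa\ell$-smooth. Together with Lemma D.1, this gives, for the original function $g$ and small $c_1$,
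$$\mathbb E\|\nabla g(\hat x)\|^2\le C\ell^2\delta_0^2\le\epsilon^2.$$

It remains to count calls. Since $\sum_{i\ge1}b/(1+bi)^2\le1$, one execution of Prox uses at most
$$2d_2M+CI\big(\kappa^2\rho_2d_2+\kappa^4\rho_1d_1\log(2\kappa)\big)$$
values. Summing over $S$ executions at scale $\delta_0$ and one at scale $\delta_0/\kappa$ yields (4). ∎

## Appendix E. Proof of Theorem 4

**(a)** If $\mathcal Y$ is strictly convex, Theorem 3 gives a finite bound for small $\epsilon$, and hence for every $\epsilon$. Otherwise, some supporting hyperplane contains a segment of $\mathcal Y$. For small $\epsilon$, its midpoint and $h=0$ give an $(r,R)$-cap with a chord for every $R$. Letting $R\to\infty$ in Theorem 1 gives $\mathcal K(\epsilon)=\infty$.

For the other parts, take $m=\lfloor(d-1)/2\rfloor$ and $Z\sim N(0,I_{2m}/m)$. Let $\mathsf m_p$ be the $p$th absolute moment of a standard normal variable, and let $C_p$ denote constants depending only on $p$. Chebyshev's inequality gives
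$$\mathbb P\big(\|Z\|_p^p>4\mathsf m_pm^{1-p/2}\big)\le C_p/m.\tag{12}$$
In both applications of Theorem 2 below, $T=O(\epsilon^{-2})$ and $k=O(\log d)$. For small $\epsilon$ and all $d\ge\epsilon^{-2}\log^2\epsilon^{-1}$, the conditions (3), $m\ge k$, $d\ge1+Tk$ and $C_p/m\le1/(100T)$ all hold.

**(b)** Translate the given ball inside $\mathcal Y$ until it touches the boundary at a point $o$. An outer normal $\mathbf n$ of $\mathcal Y$ at $o$ is also the ball's outer normal there, so the ball has center $o-R_0\mathbf n$.

Put $h=4r^2/R_0$, which is at most $R_0$ for small $\epsilon$. If $Z\perp\mathbf n$ and $\|Z\|\le2$, then $o-h\mathbf n+rZ$ lies in the ball, because $(R_0-h)^2+4r^2\le R_0^2$. By (12) with $p=2$, Theorem 2 applies with $R=R_0/4$.

**(c)** *Lower bound.* Let $o=\mathbf n$ be the last coordinate vector, and let $V$ be spanned by the first $2m$ coordinate vectors. Put $h=4\mathsf m_pm^{1-p/2}r^p$, which is at most $1$ for small $\epsilon$. Outside the event in (12),
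$$\|o-h\mathbf n+rZ\|_p^p\le(1-h)^p+h\le1.$$
So Theorem 2 applies with $R=r^2/h$. The resulting $N$ has order $\nu d^{p-1}\ell^{2p-1}\Delta\epsilon^{-2p}$.

*Upper bound.* Let $y,y'\in\mathcal Y$, let $\mathbf n$ be an outer normal at $y'$, and put $\alpha=\|(y-y')/2\|_p^p$. Clarkson's inequality for $p\ge2$ states that
$$\|\tfrac{y+y'}2\|_p^p+\|\tfrac{y-y'}2\|_p^p\le\tfrac12\big(\|y\|_p^p+\|y'\|_p^p\big).$$
Hence $\|(y+y')/2\|_p\le1-\alpha/p$. Since $\|\mathbf n\|_p\le1$, the point $(y+y')/2+(\alpha/p)\mathbf n$ lies in $\mathcal Y$. Therefore
$$\langle\mathbf n,y'-y\rangle\ge\frac{2\alpha}p\ge\frac{2^{1-p}}p\,d^{1-p/2}\|y-y'\|^p,$$
and so $R_{\mathcal Y}(\delta)\le p\,2^{p-1}d^{p/2-1}\delta^{2-p}$.

The first term of (4) is thus at most $C_p\nu d^{p-1}\ell^{2p-1}\Delta\epsilon^{-2p}$. Relative to this quantity, the second term is $O(\epsilon^2)$. The third is $O(\epsilon^{2p-2}d^{2-p}\log^2(D/\epsilon))$, where $D=2d^{1/2-1/p}$. Both ratios tend to zero as $\epsilon\to0$, uniformly in $d$. ∎
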